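# Concentration of Non-Isotropic Random Tensors without Chaining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Even and Massoulié (2021) bounded the uniform deviation of an empirical mean of products of Lipschitz functions of subgaussian linear forms, in terms of an *effective dimension*. We give a short, self-contained proof of their theorem. It uses no covering numbers, no chaining and no concentration inequality for suprema. It rests on Jensen's inequality and one Gaussian integration by parts. The resulting bound is also stronger: the factor $\ln(d)$ disappears and $d_{\rm eff}(r)$ becomes $d_{\rm eff}(1)$, as these authors expected. The sharp operator-norm bound for subgaussian moment tensors is a special case.

## 1. Introduction

The sample size needed to estimate a subgaussian covariance matrix in operator norm is governed by its effective rank, whatever the ambient dimension (Koltchinskii and Lounici, 2017). Hessians of empirical risks lead to a non-linear, higher-order version of this problem. For i.i.d. vectors $a,a_1,\dots,a_n$ in $\mathbb R^d$, Lipschitz functions $f_1,\dots,f_r$ and the Euclidean unit ball $\mathcal B$, one has to bound

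$$
Z=\sup_{x_1,\dots,x_r\in\mathcal B}\left|\frac1n\sum_{i=1}^n\prod_{k=1}^r f_k(a_i^\top x_k)-\mathbb E\prod_{k=1}^r f_k(a^\top x_k)\right|. \tag{1}
$$

### 1.1 Theoretical Contributions

We give a new proof of the main result on (1), Theorem 1 of Even and Massoulié (2021). We keep their setting, which relies on two notions.

**Definition 1 ($\Sigma$-Subgaussian Vector).** Given a positive-definite matrix $\Sigma$, a random vector $a$, not necessarily centered, is $\Sigma$-subgaussian if

$$
\mathbb P(|a^\top x|>t)\le 2\exp\left(-\frac{t^2}{2x^\top\Sigma x}\right)\qquad\text{for all } t>0,\ x\ne0 .
$$

**Definition 2 (Effective Dimension).** Writing $\sigma_1^2\ge\dots\ge\sigma_d^2$ for the eigenvalues of $\Sigma$, set $d_{\rm eff}(r)=\sum_i(\sigma_i/\sigma_1)^{2/r}$. In particular, $1\le d_{\rm eff}(1)\le d_{\rm eff}(r)$.

**Earlier Proofs:** The original argument first estimates the metric entropy of ellipsoids, then chains over all scales. Later proofs of sharp bounds also use chaining.

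- Al-Ghattas, Chen and Sanz-Alonso (2025) found the optimal rate for $f_k=\mathrm{Id}$, and Chen and Sanz-Alonso (2026) obtained moment bounds for products of general subgaussian classes. Both use generic chaining and the majorizing measure theorem.
- Abdalla and Vershynin (2026) simplified the case $f_k=\mathrm{Id}$, combining an $\ell_p$ matrix deviation inequality with chaining.

The main theorems of these later papers do not include the gain that Even and Massoulié obtain when the $f_k$ are bounded.

The closest method to ours is the variational, or PAC-Bayesian, one (Catoni and Giulini, 2017). With it, Zhivotovskiy (2024) treats matrices without chaining. For tensors of order $r\ge3$, he adds a decoupling–chaining argument and assumes $n\gtrsim d_{\rm eff}(1)^{r-1}$. The method only controls *smoothed* processes, so non-linearities leave a smoothing error. Oliveira, Rico and Thompson (2026) estimate this error for truncated products of linear forms, then apply Bousquet's inequality.

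**Smoothing and Monotone Maps:** For Lipschitz $f_k$, smoothing can change each summand by a constant, which is far more than the target accuracy. We never estimate this error. Instead, we observe that a map of the form $t\mapsto w(t)\,t$, with $w$ non-decreasing in $\|t\|$, keeps large increments under *any* symmetric smoothing. Gaussian comparison then replaces the truncated process by one that is already smoothed, and the variational method applies to it directly. To our knowledge, this step is new. The other ingredients are known and are credited where they appear.

### 1.2 Applications to Tensors and ERM

**Operator Norms.** The choice $f_k=\mathrm{Id}$ recovers the optimal tensor bound, for all sample sizes and confidence levels.

**Empirical Hessians.** The choice $r=3$ gives a uniform bound on Hessians in which $d$ does not appear.

**Organization of the paper.** Section 2 states the bounds, Section 3 states the three lemmas behind them, and Section 4 treats Hessians. The lemmas are proved in Appendix A and the main theorem in Appendix B.

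## 2. Main Theoretical Results

We write $C_r$ for constants that depend only on $r$ and may change from line to line.

**Assumption 1.** Let $r\ge2$ and $d,n\ge1$ be integers. The vectors $a,a_1,\dots,a_n$ are i.i.d. and $\Sigma$-subgaussian. Each $f_k$ is 1-Lipschitz with $f_k(0)=0$. For every $x\in\mathcal B$, we have $|f_k(a^\top x)|\le B_k$ almost surely, where $B_k\in(0,\infty]$. We set $B=B_1\cdots B_r$.

### 2.1 Concentration Bound With Centering

**Theorem 1 (Dimension-Free Concentration).** *Under Assumption 1, let $\lambda>0$ and $m=d_{\rm eff}(1)+\lambda$. With probability at least $1-e^{-\lambda}$,*

$$
Z< C_r\sigma_1^r\left(\min\Big(1,\sqrt{\frac mn}\Big)+\frac mn\,\min\big(\sigma_1^{-r}B,\ m^{r/2}\big)^{1-2/r}\right). \tag{2}
$$

**Corollary 1 (Theorem 1 of Even and Massoulié).** *Under Assumption 1, for $d\ge2$ and every $\lambda>0$,*

$$
\mathbb P\left(Z\ge C_r\sigma_1^r\left(\frac{\lambda+d_{\rm eff}(r)\ln d}{n}\,(\sigma_1^{-r}B)^{1-2/r}+\frac{\sqrt\lambda+\sqrt{d_{\rm eff}(1)\ln d}}{\sqrt n}\right)\right)\le e^{-\lambda}. \tag{3}
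$$

*The same holds for $d=1$ and $\lambda\ge1$.*

**Remark 1.** The original statement formally includes $d=1$ with $\lambda$ arbitrarily small, where it is false. Take $n=1$, $\Sigma=1$, $f_k=\mathrm{Id}$, $B_k=1$ and $a$ uniform on $\{0,1\}$. Then $Z=1/2$ surely, while the threshold in (3) tends to $0$ with $\lambda$. The original proof gives the probability bound $\frac{r\pi^2}{6}e^{-\lambda}$, which is vacuous for $\lambda\le1$.

### 2.2 Concentration Bound Without Centering

The same improvement holds for Theorem 2 of Even and Massoulié.

**Corollary 2 (Uncentered Products).** *In the setting of Theorem 1, with probability at least $1-e^{-\lambda}$,*

$$
\sup_{x_1,\dots,x_r\in\mathcal B}\frac1n\sum_{i=1}^n\prod_{k=1}^r f_k(a_i^\top x_k)\le C_r\sigma_1^r\left(1+\frac mn(\sigma_1^{-r}B)^{1-2/r}\right).
$$

### 2.3 Concentration of Random Tensors

For a tensor $T$ of order $r$, let $\|T\|_{\rm op}=\sup_{x_1,\dots,x_r\in\mathcal B}\langle T,x_1\otimes\dots\otimes x_r\rangle$.

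**Corollary 3 (Moment Tensors).** *In the setting of Theorem 1, with probability at least $1-e^{-\lambda}$,*

$$
\Big\|\frac1n\sum_{i=1}^na_i^{\otimes r}-\mathbb E\,a^{\otimes r}\Big\|_{\rm op}\le C_r\sigma_1^r\left(\sqrt{\frac mn}+\frac{m^{r/2}}n\right).
$$

This bound is due to Al-Ghattas, Chen and Sanz-Alonso (2025), who also prove a matching lower bound in expectation for Gaussian vectors.

## 3. Results on Gaussian Smoothing and Comparison

In this section $\sigma_1=1$, and $D=\operatorname{Tr}\Sigma=d_{\rm eff}(1)$. We view $(x_1,\dots,x_r)\in\mathcal B^r$ as a $d\times r$ matrix $X$, so that $X^\top a=(a^\top x_k)_{k\le r}$. Matrices carry the Frobenius inner product and norm. Set

$$
\|\Theta\|_\Sigma^2=\operatorname{Tr}(\Theta^\top\Sigma\Theta),\qquad \mathcal K=\{\Theta\in\mathbb R^{d\times r}:\|\Theta\|_\Sigma^2\le4r\}\supset\mathcal B^r,\qquad c=\frac1{24r}.
$$

### 3.1 Suprema of Smoothed Processes

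Let $G$ be a $d\times r$ matrix with independent $\mathcal N(0,\frac1{2D})$ entries. Let $\xi$ have the law of $G$ conditioned on $\|G\|_\Sigma^2\le r$. It is bounded and symmetric. We take it independent of everything else, and $\mathbb E_\xi$ integrates over $\xi$ only.

**Lemma 1 (Smoothing).** *For every $\Theta\in\mathcal K$,*

$$
\mathbb E\,e^{c\|\Theta^\top a\|^2}\le2. \tag{4}
$$

*Moreover, every random continuous function $H:\mathbb R^{d\times r}\to\mathbb R$ satisfies*

$$
\mathbb E\exp\Big(\sup_{X\in\mathcal B^r}\mathbb E_\xi H(X+\xi)\Big)\le2e^{rD}\sup_{\Theta\in\mathcal K}\mathbb E\,e^{H(\Theta)}. \tag{5}
$$

Inequality (5) is a form of the PAC-Bayesian inequality. The conditioned Gaussian is taken from Zhivotovskiy (2024).

### 3.2 Increments of Smoothed Monotone Maps

**Lemma 2 (Increments Survive Smoothing).** *Let $w:\mathbb R^r\to[0,\infty)$ be a continuous non-decreasing function of $\|t\|$, and let $\Phi(t)=w(t)\,t$. For every bounded symmetric random vector $\zeta$ and all $s,t\in\mathbb R^r$,*

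$$
\|\mathbb E\,\Phi(t+\zeta)-\mathbb E\,\Phi(s+\zeta)\|\ge\tfrac14\big(w(t)+w(s)\big)\|t-s\|.
$$

The right-hand side does not depend on the size of $\zeta$. We can therefore take $\zeta=\xi^\top a_i$ with no control of $\|a_i\|$.

### 3.3 Comparison of Gaussian Processes

**Lemma 3 (Exponential Sudakov–Fernique Inequality).** *Let $U,V$ be continuous centered Gaussian processes on $\mathcal B^r$ with $U_0=V_0=0$. If $\mathbb E(U_X-U_{X'})^2\le\mathbb E(V_X-V_{X'})^2$ for all $X,X'$, then*

$$
\mathbb E\,e^{\sup U}\le\mathbb E\,e^{\sup V}.
$$

Comparisons of this kind are classical. We include a proof, adapted from the interpolation argument of Chatterjee (2005).

## 4. Large Deviation of Hessians

**Proposition 1.** *Let $f(x)=\frac1n\sum_i\ell(a_i^\top x)$, where $\ell''$ is $L$-Lipschitz and the $a_i$ are i.i.d. and $\Sigma$-subgaussian. Let $\lambda>0$ and $m=d_{\rm eff}(1)+\lambda$. For a universal constant $C$, with probability at least $1-2e^{-\lambda}$,*

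$$
\sup_{x\in\mathcal B}\|\nabla^2f(x)-\mathbb E\nabla^2f(x)\|_{\rm op}\le CL\sigma_1^3\Big(\sqrt{\frac mn}+\frac{m^{3/2}}n\Big)+C|\ell''(0)|\sigma_1^2\Big(\sqrt{\frac mn}+\frac mn\Big).
$$

This is the deviation that controls the relative condition number in statistical preconditioning (Even and Massoulié, 2021, Section 4).

## 5. Conclusion

One truncation and two applications of (5) suffice to bound (1), with no logarithmic loss. The Euclidean structure of $\mathcal B$ enters through the Gaussian change of measure in Lemma 1. Unlike generic chaining, the argument as written does not cover arbitrary index sets.

## References

- P. Abdalla and R. Vershynin. On the dimension-free concentration of simple tensors via matrix deviation. *J. Theoret. Probab.* 39, 2026. arXiv:2506.09333.
- R. Adamczak, A. Litvak, A. Pajor and N. Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.* 23, 2010.
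- O. Al-Ghattas, J. Chen and D. Sanz-Alonso. Sharp concentration of simple random tensors. *Inf. Inference* 14, 2025. arXiv:2502.16916.
- O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.
- S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424, 2005.
- J. Chen and D. Sanz-Alonso. Sharp concentration of simple random tensors II: asymmetry. *Inf. Inference* 15, 2026. arXiv:2505.24144.
- M. Even and L. Massoulié. Concentration of non-isotropic random tensors with applications to learning and empirical risk minimization. *COLT*, PMLR 134, 2021. arXiv:2102.04259.
- V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23, 2017.
- P. Lindqvist. *Notes on the Stationary p-Laplace Equation*. Springer, 2019.
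- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- R. I. Oliveira, Z. F. Rico and P. Thompson. Robust dimension-free estimation of simple random tensors: optimal guarantees under heavy tails and adversarial contamination. arXiv:2609.00675, 2026.
- N. Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. *Electron. J. Probab.* 29, 2024. arXiv:2108.08198.

## Appendix A. Gaussian Smoothing and Comparison

### A.1 Proof of Lemma 1

For each non-zero column $\theta_k$ of $\Theta$, let $Y_k=a^\top\theta_k/(\theta_k^\top\Sigma\theta_k)^{1/2}$. Definition 1 gives

$$
\mathbb E\,e^{Y_k^2/6}\le1+\int_0^\infty\tfrac16e^{y/6}\cdot2e^{-y/2}\,dy=2.
$$

Now $c\|\Theta^\top a\|^2=\sum_kp_kY_k^2/6$, where the weights $p_k=\theta_k^\top\Sigma\theta_k/(4r)$ sum to at most $1$. Convexity of the exponential yields (4).

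For (5), let $\varphi(\Theta)\propto e^{-D\|\Theta\|^2}$ be the density of $G$. Since $\mathbb E\|G\|_\Sigma^2=r/2$, the event $\|G\|_\Sigma^2\le r$ has probability at least $1/2$. For $X\in\mathcal B^r$ we have $\|X\|_\Sigma^2\le\|X\|^2\le r$, so $\mathcal K$ contains $X+\Theta$ whenever $\|\Theta\|^2_\Sigma\le r$. Hence

$$
\begin{aligned}
\int_{\mathcal K}e^{H}\varphi&\ge\int_{\|\Theta\|_\Sigma^2\le r}e^{H(X+\Theta)}\varphi(X+\Theta)\,d\Theta\\
&\ge\tfrac12\,\mathbb E_\xi\,e^{H(X+\xi)-2D\langle X,\xi\rangle-rD}\ \ge\ \tfrac12\,e^{\mathbb E_\xi H(X+\xi)-rD},
\end{aligned}
$$

by Jensen's inequality and $\mathbb E\xi=0$. The left-hand side does not depend on $X$. Take the supremum over $X$, then the expectation. ∎

### A.2 Proof of Lemma 2

We use an identity familiar from the theory of the $p$-Laplacian (see Lindqvist, 2019):

$$
2\langle\Phi(t)-\Phi(s),t-s\rangle=\big(w(t)+w(s)\big)\|t-s\|^2+\big(w(t)-w(s)\big)\big(\|t\|^2-\|s\|^2\big).
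$$

The last term is non-negative. Applying this at $t+\zeta$ and $s+\zeta$ gives

$$
2\big\langle\mathbb E\Phi(t+\zeta)-\mathbb E\Phi(s+\zeta),\,t-s\big\rangle\ge\big(\mathbb Ew(t+\zeta)+\mathbb Ew(s+\zeta)\big)\|t-s\|^2.
$$

One of $t+\zeta$ and $t-\zeta$ has norm at least $\|t\|$. By symmetry, $\mathbb Ew(t+\zeta)\ge w(t)/2$, and likewise for $s$. The Cauchy–Schwarz inequality concludes. ∎

### A.3 Proof of Lemma 3

By continuity and monotone convergence, we may restrict to a finite index set containing $0$. Take $U$ and $V$ independent, and let $\Delta=\operatorname{Cov}V-\operatorname{Cov}U$. The hypothesis says that $\Delta_{jj}+\Delta_{kk}-2\Delta_{jk}\ge0$. Taking $k=0$ gives $\Delta_{jj}\ge0$.

For $\beta\ge1$, put $h(z)=(\sum_je^{\beta z_j})^{1/\beta}$ and $p_j=e^{\beta z_j}/\sum_ke^{\beta z_k}$. Then $\partial_{jk}h=h\cdot(\beta p_j\mathbf 1_{j=k}-(\beta-1)p_jp_k)$, so

$$
\sum_{j,k}\Delta_{jk}\,\partial_{jk}h=h\cdot\Big(\sum_jp_j\Delta_{jj}+\frac{\beta-1}2\sum_{j,k}p_jp_k(\Delta_{jj}+\Delta_{kk}-2\Delta_{jk})\Big)\ge0.
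$$

Let $W_u=\sqrt{1-u}\,U+\sqrt u\,V$. Since $h$ and its derivatives grow at most exponentially, Gaussian integration by parts gives

$$
\frac{d}{du}\mathbb Eh(W_u)=\frac12\sum_{j,k}\Delta_{jk}\,\mathbb E\,\partial_{jk}h(W_u)\ge0\qquad(0<u<1).
$$

Thus $\mathbb Eh(U)\le\mathbb Eh(V)$. Let $\beta\to\infty$. ∎

## Appendix B. Proofs of the Concentration Bounds

### B.1 Proof of Theorem 1

Replacing $a$ by $a/\sigma_1$ and $f_k$ by $f_k(\sigma_1\,\cdot)/\sigma_1$, we assume $\sigma_1=1$. We also clip $f_k$ to $[-B_k,B_k]$. Almost surely, this changes no $f_k(a_i^\top x)$ for $x$ in a countable dense subset of $\mathcal B$, hence none for $x\in\mathcal B$.

Let $F(t)=\prod_kf_k(t_k)$ on $\mathbb R^r$. Using $|f_k(u)|\le\min(B_k,|u|)$ and changing one coordinate at a time, we get

$$
|F(t)|\le\min(B,\|t\|^r),\qquad|F(t)-F(s)|\le\sqrt r\,\max(\|t\|,\|s\|)^{r-1}\|t-s\|. \tag{6}
$$

**Step 1 (Truncation).** As is customary in covariance estimation (e.g. Adamczak et al., 2010), we separate large values from the rest. Define $\varepsilon$ and $\tau\ge0$ by

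$$
\varepsilon=\min\big(1,\sqrt{m/n}\big),\qquad e^{-c\tau^2/2}=\varepsilon^2 .
$$

Note that $(1+2\varepsilon^2)^n\le e^{2m}$. Let $\Pi$ be the projection onto the centered ball of radius $\tau$ in $\mathbb R^r$, and set

$$
F_0=F\circ\Pi,\qquad F_1=F-F_0,\qquad w(t)=\min(\|t\|,\tau)^{r-1},\qquad q(t)=\big(\|t\|^2-\tau^2/2\big)_+ .
$$

Since $\Pi$ is 1-Lipschitz, (6) gives

$$
|F_0(t)-F_0(s)|\le\sqrt r\,\big(w(t)+w(s)\big)\|t-s\|. \tag{7}
$$

If $\|t\|\le\tau$, then $F_1(t)=0$. Otherwise $\|t\|^2\le2q(t)$. In both cases,

$$
|F_1(t)|\le2\min\big(B,(2q(t))^{r/2}\big). \tag{8}
$$

**Step 2 (Large values).** Let $Q=\sup_{X\in\mathcal B^r}\sum_iq(X^\top a_i)$. The choice of $\tau$ gives $e^{cq(t)}\le1+\varepsilon^2e^{c\|t\|^2}$. By (4),

$$
\mathbb E\,e^{cq(\Theta^\top a)}\le1+2\varepsilon^2\qquad(\Theta\in\mathcal K). \tag{9}
$$

The function $H(\Theta)=c\sum_iq(\Theta^\top a_i)$ is convex, so $H(X)\le\mathbb E_\xi H(X+\xi)$. By (5), (9) and independence,

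$$
\mathbb E\,e^{cQ}\le2e^{rD+2m}. \tag{10}
$$

**Step 3 (Bounded values).** We now control

$$
S=\sup_{X\in\mathcal B^r}\Big|\sum_i\big(F_0(X^\top a_i)-\mathbb EF_0(X^\top a)\big)\Big|.
$$

Fix $\kappa>0$, depending only on $r$, such that

$$
\kappa^2(1+y)^r\le c\,e^{cy/2}\qquad\text{for all }y\ge0. \tag{11}
$$

Let $\Phi(t)=w(t)\,t$. Take independent standard Gaussians $g_i\in\mathbb R$ and $\gamma_i\in\mathbb R^r$, independent of the sample. As in vector contraction inequalities (Maurer, 2016), we compare scalar multipliers with vector ones:

$$
U_X=\frac{\kappa\varepsilon}{4\sqrt r}\sum_ig_iF_0(X^\top a_i),\qquad \widetilde H(\Theta)=\kappa\varepsilon\sum_i\langle\gamma_i,\Phi(\Theta^\top a_i)\rangle,\qquad V_X=\mathbb E_\xi\widetilde H(X+\xi).
$$

Given the sample, $U$ and $V$ are continuous centered Gaussian processes. Both vanish at $0$, because $F_0(0)=0$, $\Phi$ is odd and $\xi$ is symmetric. By (7) and Lemma 2 with $\zeta=\xi^\top a_i$,

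$$
\frac{|F_0(X^\top a_i)-F_0(X'^\top a_i)|}{4\sqrt r}\le\big\|\mathbb E_\xi\Phi\big((X+\xi)^\top a_i\big)-\mathbb E_\xi\Phi\big((X'+\xi)^\top a_i\big)\big\|.
$$

Squaring and summing over $i$ shows that Lemma 3 applies, conditionally on the sample. With $\eta=\kappa\varepsilon/(4\sqrt{2\pi r})$, we obtain

$$
\mathbb E\,e^{\eta S}\le\mathbb E\exp\Big(2\eta\sup_X\Big|\sum_i\operatorname{sign}(g_i)F_0(X^\top a_i)\Big|\Big)\le\mathbb E\,e^{\sup|U|}\le2\,\mathbb E\,e^{\sup U}\le2\,\mathbb E\,e^{\sup V}.
$$

The first inequality is the usual symmetrization by an independent copy of the sample. The second is Jensen's inequality in the variables $|g_i|$, whose mean is $\sqrt{2/\pi}$. The third uses the symmetry of $U$, and the last is Lemma 3.

The process $V$ has exactly the form required in (5), so it remains to bound $\mathbb E\,e^{\widetilde H(\Theta)}$. Put $v(t)=\frac12\kappa^2\varepsilon^2\|\Phi(t)\|^2$. We have two estimates:

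- From $w\le\tau^{r-1}$ and (11) at $y=\tau^2$, we get $v(t)\le c\|t\|^2/2$.
- From $w(t)\le\|t\|^{r-1}$ and (11) at $y=\|t\|^2$, we get $v(t)\le\varepsilon^2e^{c\|t\|^2/2}$.

Therefore $e^{v(t)}\le1+v(t)e^{v(t)}\le1+\varepsilon^2e^{c\|t\|^2}$, as in Step 2. Integrating over the $\gamma_i$ and using (4),

$$
\mathbb E\,e^{\widetilde H(\Theta)}=\big(\mathbb E\,e^{v(\Theta^\top a)}\big)^n\le(1+2\varepsilon^2)^n\le e^{2m}\qquad(\Theta\in\mathcal K).
$$

Inequality (5) now gives

$$
\mathbb E\,e^{\eta S}\le4e^{rD+2m}. \tag{12}
$$

**Step 4 (Conclusion).** Recall that $m=D+\lambda\ge1$. By (10), (12) and Markov's inequality,

$$
cQ\le(r+4)m\qquad\text{and}\qquad\eta S\le(r+4)m
$$

both hold outside an event of probability at most $6e^{-r\lambda-2m}\le e^{-\lambda}$. Assume that they hold, and write

$$
Z\le\frac Sn+\sup_X\frac1n\sum_i|F_1(X^\top a_i)|+\sup_X\mathbb E|F_1(X^\top a)|.
$$

If $m<n$, the first term is at most $C_rm/(n\varepsilon)=C_r\varepsilon$. If $m\ge n$, then $\tau=0$, so $F_0=0$ and this term vanishes.

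For the second term, (8) and $q(X^\top a_i)\le Q$ give

$$
|F_1(X^\top a_i)|\le4\,q(X^\top a_i)\,\min\big(B,(2Q)^{r/2}\big)^{1-2/r}.
$$

Summing over $i$ and using $Q\le C_rm$ bounds this term by $C_r\frac mn\min(B,m^{r/2})^{1-2/r}$.

Finally, $y^{r/2}\le C_r(e^{cy}-1)$ for all $y\ge0$, because $r\ge2$. By (8) and (9), the third term is at most $C_r\varepsilon^2\le C_r\varepsilon$. Adding the three bounds and enlarging $C_r$ proves (2). ∎

### B.2 Proofs of the Corollaries and of Proposition 1

**Corollary 1.** If $d\ge2$, then $2\ln d\ge1$. Hence

$$
m\le\lambda+2d_{\rm eff}(r)\ln d\qquad\text{and}\qquad\sqrt m\le\sqrt\lambda+\sqrt{2d_{\rm eff}(1)\ln d}.
$$

If $d=1$ and $\lambda\ge1$, then $m\le2\lambda$. In both cases (2) implies (3). ∎

**Corollary 2.** The supremum is at most $Z+\sup_{X\in\mathcal B^r}\mathbb E\|X^\top a\|^r$. After rescaling, (4) bounds the last term by $C_r\sigma_1^r$. Now apply (2). ∎

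**Corollary 3.** Apply Theorem 1 with $f_k=\mathrm{Id}$ and $B_k=\infty$. ∎

**Proposition 1.** Split $\ell''$ as $(\ell''-\ell''(0))+\ell''(0)$. The first part vanishes if $L=0$. Otherwise, apply Theorem 1 to it with $r=3$, $f_1=(\ell''-\ell''(0))/L$, $f_2=f_3=\mathrm{Id}$ and $B_k=\infty$. For the second part, apply Corollary 3 with $r=2$. A union bound concludes. ∎
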